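\documentclass[graybox]{svmult}

\usepackage[english]{babel}
\usepackage{amssymb,amstext,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\band}{\operatorname{band}}

\begin{document}

\title*{Uniform consistency of band depths on infinite time domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\abstract{The empirical $m$-band depth is known to be uniformly consistent on a finite time domain. We prove its consistency, uniformly over all continuous functions, on infinite domains under a regularity condition that reduces to absolute continuity in the finite case. For Gaussian distributions we give necessary and sufficient conditions for the depth to be non-zero and for it to be uniformly consistent. They cover any number of time instances, any number of generating functions and any dimension of the values. The answers depend on whether a standardised process is unbounded, bounded but discontinuous, or continuous, and consistency can fail only in the middle case.}

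\section{Introduction}
\label{sec:intro}

A depth function ranks observations by their centrality. It is computed from a sample and then evaluated at points that depend on the same sample, so that one needs the empirical depth to converge \emph{uniformly} to the population one. For the simplicial depth in the Euclidean space such results are due to Liu \cite{liu90} and D\"umbgen \cite{due92}.

For functional data, L\'opez-Pintado and Romo \cite{lr09} replaced simplices with bands, see \cite{lslg14} for vector-valued functions. Cascos and Molchanov \cite{cm17} introduced $m$-bands, which compare functions at $m$ time instances at once and so are sensitive to their shape. They showed in \cite[Th.~2]{cm17} that the empirical $m$-band depth is uniformly consistent if the time domain is finite and the distribution is absolutely continuous. The recent consistency theorem for shape-adaptive band depths in \cite{lzc26} also concerns a fixed grid.

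On infinite domains, depths obtained by integration over time behave well, see \cite{ngoh16}. Band depths meet two difficulties, already for $m=1$. The first is that they may vanish identically. Chakraborty and Chaudhuri \cite{cc14a,cc14b} established this for a class of Feller processes. The second is the lack of consistency. Uniform convergence over equicontinuous families was stated in \cite{lr09}, but Gijbels and Nagy \cite{gn15} found counterexamples; they also gave sufficient conditions and a consistent smoothed version of the depth. For the related half-region depth, Kuelbs and Zinn \cite{kz15} removed both difficulties by adding to the process an independent random constant with a smooth positive density. Their convergence is uniform over families whose bounded parts are compact.

This paper extends the consistency theorem of \cite{cm17} to infinite domains, keeping the supremum over the whole functional space. Theorem~\ref{thm:regular} does this for a class of distributions that we call $m$-regular. The main results, Theorems~\ref{thm:zero} and~\ref{thm:gauss}, settle both difficulties for all Gaussian distributions. Consider the linear combinations of the values of the process at $m$ time points, each divided by its standard deviation. If this standardised process is unbounded, the depth is zero and the empirical depth converges to zero uniformly. If it is bounded, the same happens exactly when the number of functions generating a band does not exceed a certain finite index. Above this index, the depth is non-zero, and it is uniformly consistent if and only if the standardised process is continuous, equivalently, if and only if the distribution is $m$-regular. To our knowledge, these criteria are new also for the conventional band depth. Outside the Gaussian class we prove only sufficiency.

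Section~\ref{sec:bands} describes bands by linear inequalities, and Section~\ref{sec:depths} contains the three theorems. Section~\ref{sec:examples} applies them to smooth and to stationary processes. It also presents, for each $m$, a Gaussian process on $[0,1]$ for which consistency fails.

\section{Bands described by linear functionals}
\label{sec:bands}

\subsubsection*{Bands and depths}

Let $T$ be a locally compact separable metric space, and let $\EE$ be the Polish space of continuous functions $f:T\to\R^d$ with the locally uniform convergence. Fix $m\geq1$ and $j\geq2$. Following \cite{cm17}, $\band_m(x_1,\dots,x_j)$ consists of all $f\in\EE$ such that
\[
(f(t_1),\dots,f(t_m))\in\operatorname{conv}\{(x_i(t_1),\dots,x_i(t_m)):\,i\leq j\}
\quad\text{for all } t_1,\dots,t_m\in T.
\]
Let $\xi,\xi_0,\xi_1,\dots$ be i.i.d.\ random elements of $\EE$ with distribution $P$, and write $\xi_I=(\xi_i)_{i\in I}$ and $[n]=\{1,\dots,n\}$. The $m$-band depth $\operatorname{bd}^{(j)}_m(f;P)$ and its empirical variant are abbreviated as
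\[
D(f)=\Prob\{f\in\band_m(\xi_{[j]})\},\qquad
D_n(f)=\binom nj^{-1}\sum_{I\subset[n],\,|I|=j}\mathbf 1_{f\in\band_m(\xi_I)}.
\]
The depth is \emph{uniformly consistent} if
\[
\Delta_n=\sup_{f\in\EE}|D_n(f)-D(f)|\to0\quad\text{a.s.}
\]

Let $\UU$ be the countable family of functionals
\[
u(x)=\langle a_1,x(t_1)\rangle+\dots+\langle a_m,x(t_m)\rangle,
\]
where $a_l\in\mathbb Q^d$ and the $t_l$ belong to a fixed countable dense subset of $T$. We enumerate $\UU$, so that it makes sense to choose the first $u$ with a given property. By the separation theorem and continuity,
\begin{equation}
\label{eq:dual}
f\in\band_m(x_1,\dots,x_j)\iff \min_i u(x_i)\leq u(f)\leq\max_i u(x_i)\ \text{ for all }u\in\UU.
\end{equation}
Since $\UU=-\UU$, either of the two inequalities suffices. In particular, the relation \eqref{eq:dual} is Borel, and so $\Delta_n$ is universally measurable.

\begin{lemma}
\label{lem:limit}
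Almost surely, $\Delta_n\to\inf_{k\geq j}\Ex\Delta_k$. The same holds if the supremum defining $\Delta_n$ is taken over a Borel subset of $\EE$.
\end{lemma}
\begin{proof}
Since $D_{n+1}$ is the average of the $n+1$ empirical depths obtained by omitting one observation, $\Ex\Delta_n$ is non-increasing. Replacing one observation changes $\Delta_n$ by at most $j/n$. The bounded differences inequality gives $\Prob\{|\Delta_n-\Ex\Delta_n|>s\}\leq2e^{-2ns^2/j^2}$, and the Borel--Cantelli lemma applies.
\end{proof}

\subsubsection*{Margins}

For $m\geq2$ the uniform norm is not suitable for measuring how well a function fits in a band, because a uniformly small perturbation may change the sign of an increment. We use norms adapted to $\UU$. For a function $\rho:\UU\to[0,\infty)$, put
\[
\|x\|_\rho=\inf\{c\geq0:\ |u(x)|\leq c\rho(u)\text{ for all }u\in\UU\},\qquad
\EE_\rho=\{x\in\EE:\ \|x\|_\rho<\infty\}.
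\]
In the rest of this section,
\begin{equation}
\label{eq:rho}
\rho(u)=\big(u(h_1)^2+\dots+u(h_N)^2\big)^{1/2}
\end{equation}
for linearly independent $h_1,\dots,h_N\in\EE$, $N\geq1$. For $f,x_1,\dots,x_j\in\EE_\rho$, define the \emph{margin}
\[
M(f;x_1,\dots,x_j)=\inf_{u:\,\rho(u)>0}\ \max_{i\leq j}\frac{u(x_i-f)}{\rho(u)}.
\]
It depends only on the differences $x_i-f$ and is $1$-Lipschitz in them for the maximum of their $\|\cdot\|_\rho$-norms. By \eqref{eq:dual}, if $x_1,\dots,x_j\in\EE_\rho$, then
\begin{equation}
\label{eq:margin}
\band_m(x_1,\dots,x_j)=\{f\in\EE_\rho:\ M(f;x_1,\dots,x_j)\geq0\},
\end{equation}
and each $f$ from this band satisfies $\|f\|_\rho\leq\max_i\|x_i\|_\rho$.

\begin{definition}
\label{def:regular}
The distribution $P$ is \emph{$m$-regular} if there are linearly independent $h_1,\dots,h_N\in\EE$ such that, with $\rho$ given by \eqref{eq:rho},
\begin{description}
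\item[(R1)] $P$ is the distribution of $\zeta+Z_1h_1+\dots+Z_Nh_N$, where $\zeta$ is a random element of $\EE$ and the conditional distribution of $(Z_1,\dots,Z_N)$ given $\zeta$ is a.s.\ absolutely continuous;
\item[(R2)] $P$ is concentrated on a separable closed subspace of $(\EE_\rho,\|\cdot\|_\rho)$.
\end{description}
\end{definition}

If $T$ is finite, then each absolutely continuous $P$ is $m$-regular: take a basis of $\EE$ and $\zeta=0$. This is the setting of \cite[Th.~2]{cm17}.

The next lemma develops an idea of \cite{kz15}, where a random constant is used to spread the distribution of $\inf_t(\xi(t)-f(t))$. Here no single shift increases all functionals, and so we split them into finitely many groups.

\begin{lemma}
\label{lem:anti}
If (R1) holds and $\xi\in\EE_\rho$ a.s., then
\[
\omega(\delta)=\sup_{f\in\EE_\rho}\Prob\{|M(f;\xi_{[j]})|\leq\delta\}\to0\quad\text{as }\delta\downarrow0.
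\]
\end{lemma}
\begin{proof}
If $\rho(u)>0$, then $\theta(u)=(u(h_1),\dots,u(h_N))/\rho(u)$ is a unit vector. Choose unit vectors $v_1,\dots,v_L$ such that each $\theta(u)$ satisfies $\langle\theta(u),v_l\rangle\geq1/2$ for some $l$, discarding those $v_l$ that are never used. Let $M_l$ be the margin with the infimum restricted to those $u$ for which this inequality holds. Then $M=\min_lM_l$.

Write $\xi_i=\zeta_i+\sum_kZ_{ik}h_k$ and $Z=(Z_{ik})\in\R^{Nj}$. Fix $f$ and $\zeta_1,\dots,\zeta_j\in\EE_\rho$, and regard $M_l$ as a function of the value $z$ of $Z$. For $w_l=(v_l,\dots,v_l)$,
\[
M_l(z+sw_l)\geq M_l(z)+s/2,\qquad s\geq0.
\]
Thus $\{z:|M_l(z)|\leq\delta\}$ meets each line parallel to $w_l$ in a set of diameter at most $4\delta\sqrt j$. Its part in the ball $\{|z|\leq R\}$ has Lebesgue measure at most $4\delta\sqrt j(2R)^{Nj-1}$. If $\pi$ is the conditional density of $Z$ given $\zeta_1,\dots,\zeta_j$, it follows that
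\[
\omega(\delta)\leq\Prob\{|Z|>R\ \text{ or }\ \pi(Z\,|\,\zeta_1,\dots,\zeta_j)>R\}+4LR\delta\sqrt j\,(2R)^{Nj-1}.
\]
Let $\delta\downarrow0$ and then $R\to\infty$.
\end{proof}

\section{Consistency of band depths}
\label{sec:depths}

\subsubsection*{Regular distributions}

\begin{theorem}
\label{thm:regular}
If $P$ is $m$-regular, then the $m$-band depth is uniformly consistent for every $j\geq2$.
\end{theorem}
\begin{proof}
We approximate indicators by Lipschitz functions, as is usual in uniformity results for weak convergence, cf.\ \cite{bt67,gn15}. Let $\mathbb F$ be the subspace from (R2). Its Borel $\sigma$-algebra is the one inherited from $\EE$, since $\|\cdot\|_\rho$ is Borel on $\EE$. Let $Q_r$ be the empirical distribution of the first $r=\lfloor n/j\rfloor$ disjoint consecutive $j$-tuples of observations. These tuples are i.i.d.\ in $\mathbb F^j$ with distribution $Q=P^j$. Averaging over permutations of the sample as in \cite{hoe63} and using \eqref{eq:margin}, we obtain
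\begin{equation}
\label{eq:hoeffding}
\Ex\Delta_n\leq\Ex\sup_{f\in\EE_\rho}\big|(Q_r-Q)\{M(f;\cdot)\geq0\}\big|.
\end{equation}
Let $\psi^+(s)=\min(1,(1+s/\delta)_+)$ and $\psi^-(s)=\psi^+(s-\delta)$. Then $\psi^-\leq\mathbf 1_{[0,\infty)}\leq\psi^+$, and these functions agree outside $[-\delta,\delta]$. The supremum in \eqref{eq:hoeffding} is therefore at most
\[
\omega(\delta)+\sup_{f\in\EE_\rho}\max_\pm\Big|\int\psi^\pm(M(f;\cdot))\,d(Q_r-Q)\Big|.
\]
All integrands are bounded by one and $1/\delta$-Lipschitz on the separable space $\mathbb F^j$. By Varadarajan's theorem, $Q_r\to Q$ a.s.\ in the bounded Lipschitz metric, see \cite[Th.~11.3.3, 11.4.1]{dud02}. Hence $\limsup\Ex\Delta_n\leq\omega(\delta)$, and it remains to apply Lemmas~\ref{lem:anti} and~\ref{lem:limit}.
\end{proof}

\begin{remark}
The time-share depth, also treated in \cite[Th.~2]{cm17}, needs no regularity. This follows from the standard arguments of \cite{due92,ngoh16}. The sets $\{(y_1,\dots,y_j):y\in\operatorname{conv}(y_1,\dots,y_j)\}$, $y\in\R^{dm}$, are sections of one semialgebraic set and so form a Vapnik--Chervonenkis class. As in \eqref{eq:hoeffding}, the expected uniform error at fixed $t_1,\dots,t_m$ is at most $C(d,m,j)n^{-1/2}$, and this bound can be integrated over $T^m$.
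\end{remark}

\subsubsection*{Gaussian distributions}

In the rest of this section $P$ is Gaussian and is not a point mass. By translation invariance, assume that it is centred. Let $H$ be the closed linear span in $L^2$ of the components of $\xi(t)$, $t\in T$. Put $\sigma(u)=(\Ex u(\xi)^2)^{1/2}$, write $\bar u=u/\sigma(u)$ if $\sigma(u)>0$, and define the \emph{standardised process}
\[
K=\{\bar u(\xi):\ u\in\UU,\ \sigma(u)>0\}.
\]
It is a countable subset of the unit sphere of $H$. In the terminology of \cite{dud67}, $K$ is a \emph{GB-set} if $\sup_{X\in K}|X|<\infty$ a.s. It is a \emph{GC-set} if, in addition, almost all realisations of $(X)_{X\in K}$ are uniformly continuous in the $L^2$-metric. Both properties pass to countable subsets of the closure $\overline K$. Note that $\sup_{X\in K}X=\|\xi\|_\sigma$ a.s.

\begin{definition}
The \emph{index} $\kappa$ of $K$ is the smallest $k$ for which there exist $Y_1,\dots,Y_k\in H$ with
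\[
\inf_{X\in K}\max_{l\leq k}|\Ex XY_l|>0,
\]
and $\kappa=\infty$ if there is no such $k$.
\end{definition}

Take an orthonormal basis $(g_k)$ of $H$ and put $h_k(t)=\Ex g_k\xi(t)$. These functions are continuous and linearly independent, and $\sigma(u)^2=\sum_ku(h_k)^2$. For a finite set $B$ of indices, let
\[
\xi^B=\sum_{k\in B}g_kh_k,
\]
with the convention that $\xi^{[N]}=\xi$ if $N\geq\dim H$. Then $\xi^B$ is a measurable function of $\xi$ and is independent of $\xi-\xi^B$. The same notation is used for copies of $\xi$. Finally, put
\[
\varepsilon_N^2=\sup_{u:\,\sigma(u)>0}\ \sum_{k>N}\bar u(h_k)^2.
\]
We need the following classical facts, see \cite{bog98,dud67,lt91}.
\begin{description}
\item[(G1)] If $K$ is not a GB-set, then $\|\xi\|_\sigma=\infty$ a.s.\ (the zero-one law).
\item[(G2)] If $K$ is a GB-set, then $\Ex\|\xi\|_\sigma^2<\infty$ (Fernique) and $K$ is totally bounded (Sudakov). Consequently, $\varepsilon_N\to0$ and $\kappa<\infty$.
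\item[(G3)] A GB-set $K$ is a GC-set if and only if $\Ex\|\xi-\xi^{[N]}\|_\sigma\to0$.
\end{description}
In (G3), necessity is the martingale convergence theorem in $C(\overline K)$, and sufficiency holds because uniform limits preserve uniform continuity.

\subsubsection*{Zero depth}

\begin{theorem}
\label{thm:zero}
Let $P$ be centred Gaussian.
\begin{enumerate}
\item If $K$ is a GB-set and $j>\kappa$, then $D(0)>0$.
\item In all other cases $D(f)=0$ for all $f\in\EE$, and, for a constant $C_j$ depending only on $j$, almost surely
\[
\Delta_n=\sup_{f\in\EE}D_n(f)\leq C_j\,n^{-1/2^{j-1}}\quad\text{for all }n\geq j.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
1. Choose the basis so that $g_1,\dots,g_\kappa$ span the variables from the definition of $\kappa$, and define $\rho$ by \eqref{eq:rho} with $N=\kappa$. Then $\rho\geq c\sigma$ for some $c>0$. Hence there is $R$ such that $\|\xi-\xi^{[\kappa]}\|_\rho\leq R$ with positive probability. Let $G_i\in\R^\kappa$ be the standard normal vector of coefficients of $\xi_i^{[\kappa]}$. Since $j\geq\kappa+1$, with positive probability the convex hull of $G_1,\dots,G_j$ contains the centred ball of radius $R$ and, independently, $\|\xi_i-\xi_i^{[\kappa]}\|_\rho\leq R$ for all $i\leq j$. On this event, for all $u\in\UU$,
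\[
\max_iu(\xi_i)\geq\max_i\langle G_i,(u(h_1),\dots,u(h_\kappa))\rangle-R\rho(u)\geq0,
\]
so that $0\in\band_m(\xi_{[j]})$.

2. Take $2j$ independent copies $\xi_i^+,\xi_i^-$, $i\leq j$, of $\xi$. We claim that a.s.\ the $2^j$ bands $\band_m(\xi_1^\pm,\dots,\xi_j^\pm)$ have no common element. The functions
\[
\alpha_i=(\xi_i^++\xi_i^-)/\sqrt2,\qquad\beta_i=(\xi_i^+-\xi_i^-)/\sqrt2
\]
are again $2j$ independent copies of $\xi$. Suppose that $f$ is a common element. For a given $u$, apply \eqref{eq:dual} with the signs that maximise each $u(\xi_i^\pm)$, and with those that minimise it. This yields
\[
\min_i\big(u(\alpha_i)+|u(\beta_i)|\big)\leq\sqrt2\,u(f)\leq\max_i\big(u(\alpha_i)-|u(\beta_i)|\big).
\]
So it suffices to show that the following event has probability zero:
\begin{equation}
\label{eq:box}
2\min_i|\bar u(\beta_i)|\leq\max_i\bar u(\alpha_i)-\min_i\bar u(\alpha_i)\quad\text{for all $u$ with }\sigma(u)>0.
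\end{equation}

Assume first that $K$ is not a GB-set. Let $\beta=j^{-1}\sum_i\beta_i$, which is distributed as $\xi/\sqrt j$. By (G1), for each $R$ we can a.s.\ choose the first $u$ with $\bar u(\beta)>R$. This $u$ is independent of $(\alpha_i,\beta_i-\beta)_{i\leq j}$. Since all $\bar u(\xi)$ have unit variance, the distribution of $(\bar u(\alpha_i),\bar u(\beta_i-\beta))_{i\leq j}$ does not depend on $R$. The event \eqref{eq:box} implies
\[
R\leq\max_i|\bar u(\alpha_i)|+\max_i|\bar u(\beta_i-\beta)|,
\]
and the probability of this tends to zero as $R\to\infty$.

Assume now that $K$ is a GB-set and $j\leq\kappa$. Fix $N$ and condition on $\alpha_1^{[N]},\dots,\alpha_j^{[N]}$. For $l<j$, write $\alpha_l^{[N]}-\alpha_j^{[N]}=\sum_kc_{lk}h_k$, and let $Y_l=\sum_kc_{lk}g_k\in H$ with the coefficients regarded as constants. Then $\bar u(\alpha_l^{[N]}-\alpha_j^{[N]})$ is the scalar product of $\bar u(\xi)$ and $Y_l$ in $H$. As $j-1<\kappa$, we can choose the first $u$ with
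\[
\max_{l<j}|\bar u(\alpha_l^{[N]}-\alpha_j^{[N]})|\leq1/N.
\]
Conditionally, the variables $\bar u(\alpha_i-\alpha_i^{[N]})$ are centred normal with variances at most $\varepsilon_N^2$, and the $\bar u(\beta_i)$ are i.i.d.\ standard normal. For this $u$, the right-hand side of \eqref{eq:box} tends to zero in probability as $N\to\infty$. The left-hand side is a.s.\ positive and its distribution does not depend on $N$. The claim is proved.

For $f\in\EE$, consider the hypergraph on $[n]$ whose edges are the $j$-sets $I$ with $f\in\band_m(\xi_I)$. By the claim, almost surely, for all $n$ and $f$, it does not contain $j$ disjoint pairs of vertices all of whose $2^j$ transversals are edges. By a theorem of Erd\H os \cite[Th.~1]{erd64}, a $j$-uniform hypergraph with this property has at most $C_j'n^{j-1/2^{j-1}}$ edges. This gives the bound on $D_n$. Since $D(f)=\Ex D_n(f)$ for all $n$, we have $D(f)=0$.
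\end{proof}

\subsubsection*{The consistency criterion}

It remains to treat the case when the depth is not identically zero.

\begin{theorem}
\label{thm:gauss}
Let $P$ be centred Gaussian, let $K$ be a GB-set, and let $j>\kappa$. The following statements are equivalent.
\begin{description}
\item[(a)] The $m$-band depth is uniformly consistent.
\item[(b)] $K$ is a GC-set.
\item[(c)] $P$ is $m$-regular.
\end{description}
If they fail, then there is a compact set $\mathcal C\subset\EE$ such that $\sup_{f\in\mathcal C}|D_n(f)-D(f)|$ converges a.s.\ to a strictly positive constant.
\end{theorem}

The main task is to derive (b) from (a). If (b) fails, the series $\sum g_kh_k$ is bounded but does not converge in $\|\cdot\|_\sigma$. Passing to disjoint blocks of such a series is a familiar device in Banach space theory, cf.\ \cite{kwa74}. We assign a separate block to each $j$-tuple of observations and use it to push a function out of the band of this tuple. The sum of all these perturbations is distributed as a multiple of a part of the series, and so stays bounded in probability however large the sample is.

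\begin{proof}
Choose $N_0\leq\dim H$ with $\varepsilon_{N_0}^2\leq3/4$ and define $\rho$ by \eqref{eq:rho} using $h_1,\dots,h_{N_0}$. Then $\sigma/2\leq\rho\leq\sigma$, so that $\|\cdot\|=\|\cdot\|_\rho$ is equivalent to $\|\cdot\|_\sigma$. Condition (R1) holds with $\zeta=\xi-\xi^{[N_0]}$, and so Lemma~\ref{lem:anti} applies.

If (b) holds, then by (G3) $\xi$ a.s.\ belongs to the closed linear span of the $h_k$ in $\EE_\rho$, which is (R2). Thus (b) implies (c), and (c) implies (a) by Theorem~\ref{thm:regular}.

From now on assume that $K$ is not a GC-set, in particular $\dim H=\infty$. By Jensen's inequality, for all finite $B$,
\begin{equation}
\label{eq:jensen}
\Ex\|\xi^B\|\leq\Ex\|\xi\|,\qquad\Ex\|\xi^B\|^2\leq\Ex\|\xi\|^2<\infty.
\end{equation}
For $\lambda>0$, define
\[
q_N(\lambda)=\inf\{\Ex D(\lambda\xi^B):\ B\text{ finite, non-empty},\ \min B>N\}.
\]
This is non-decreasing in $N$. Denote its limit by $q(\lambda)$.

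\smallskip
\emph{Step 1: $q(\lambda_0)>0$ for some $\lambda_0>0$, and $q(\lambda)\to0$ as $\lambda\to\infty$.}
By Theorem~\ref{thm:zero} and Lemma~\ref{lem:anti}, there is $\delta_0>0$ such that $p_0=\Prob\{M(0;\xi_{[j]})\geq\delta_0\}>0$. Then $D(f)\geq p_0$ whenever $\|f\|\leq\delta_0$. For $\lambda_0=\delta_0/(2\Ex\|\xi\|)$, Markov's inequality and \eqref{eq:jensen} give $q(\lambda_0)\geq p_0/2$.

For each $u$, the series $\sum g_ku(h_k)$ converges a.s.\ to $u(\xi)$. By Fatou's lemma,
\[
\Ex\|\xi-\xi^{[N]}\|\leq\sup\{\Ex\|\xi^B\|:\ B\text{ finite},\ \min B>N\}.
\]
The right-hand side is non-increasing in $N$ and, by (G3), does not tend to zero. So there is $c>0$ such that, for each $N$, some finite $B$ with $\min B>N$ satisfies $\Ex\|\xi^B\|\geq c$. Since $\|\xi^B\|$ is a $2\varepsilon_N$-Lipschitz function of $(g_k)_{k\in B}$, its variance is at most $4\varepsilon_N^2$ by the Gaussian Poincar\'e inequality. Furthermore, $D(f)\leq j\Prob\{\|\xi\|\geq\|f\|\}$. Chebyshev's inequality yields
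\[
q_N(\lambda)\leq16\varepsilon_N^2/c^2+j\Prob\{\|\xi\|\geq\lambda c/2\}.
\]
Let $N\to\infty$ and then $\lambda\to\infty$.

\smallskip
\emph{Step 2: an identity in distribution.}
Put $\lambda'=(\lambda^2+2\lambda/\sqrt j)^{1/2}$. For a $j$-set $I\subset[n]$ and a finite $B$, let
\[
\eta_I^B=j^{-1/2}\sum_{i\in I}\xi_i^B,
\]
which is distributed as $\xi^B$. Then
\[
(\xi_i+\lambda\eta_I^B)_{i\in I}\overset{d}{=}(\xi_i-\lambda'\xi_0^B)_{i\in I}.
\]
Indeed, for $k\in B$, the coefficients of $h_k$ in the $i$th and the $i'$th function have covariance $\mathbf 1_{i=i'}+2\lambda/\sqrt j+\lambda^2$ on the left and $\mathbf 1_{i=i'}+\lambda'^2$ on the right. On both sides, these coefficients are centred Gaussian, independent for different $k$, and independent of the common remainder $(\xi_i-\xi_i^B)_{i\in I}$. Thus $M(-\lambda\eta_I^B;\xi_I)$ is distributed as $M(\lambda'\xi_0^B;\xi_I)$. As $\xi_0$ is independent of $\xi_I$,
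\begin{equation}
\label{eq:push}
\Prob\{M(-\lambda\eta_I^B;\xi_I)\geq-\delta\}\leq\Ex D(\lambda'\xi^B)+\omega(\delta),\qquad\delta>0.
\end{equation}

\smallskip
\emph{Step 3: for all $\lambda>0$ and $n\geq j$,}
\begin{equation}
\label{eq:gap}
\Ex\Delta_n\geq q(\lambda)-q(\lambda').
\end{equation}
Fix $N$, $\delta>0$ and an integer $L>\binom nj$. Since $q_{N'}(\lambda')\leq q(\lambda')$ for all $N'$, we can successively choose disjoint finite sets $B_1,\dots,B_L$ of integers larger than $N$ such that
\begin{equation}
\label{eq:blocks}
\Ex D(\lambda'\xi^{B_l})\leq q(\lambda')+\delta,\qquad l\leq L.
\end{equation}
Let $\tau$ be a uniformly distributed injection from the family of $j$-subsets of $[n]$ to $[L]$, independent of the sample. Define
\[
F_I=-\lambda\eta_I^{B_{\tau(I)}},\qquad F=\sum_IF_I.
\]
The function $F$ is a finite linear combination of the $h_k$, and so belongs to $\EE_\rho$. Given $\tau$, it is distributed as $\lambda\xi^B$ with $B=\bigcup_IB_{\tau(I)}$, because the blocks are disjoint. Therefore,
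\begin{equation}
\label{eq:pop}
\Ex D(F)\geq q_N(\lambda).
\end{equation}

Fix $I$ and let $A=\{M(F_I;\xi_I)<-\delta\}$. By \eqref{eq:push} and \eqref{eq:blocks},
\[
\Prob(A^c)\leq q(\lambda')+\delta+\omega(\delta).
\]
On $A$, take the first $u$ with $\rho(u)>0$ and $\max_{i\in I}u(\xi_i-F_I)<-\delta\rho(u)$, and put $v=u/\rho(u)$. Put $v=0$ outside $A$. If $A$ occurs and $F\in\band_m(\xi_I)$, then $\max_{i\in I}v(\xi_i-F)\geq0$, whence $|v(F-F_I)|>\delta$.

We show that the latter is unlikely if $L$ is large. Let $J\neq I$ be another $j$-set, and let $\Ex_s$ denote the average over all signs $s_1,\dots,s_L\in\{-1,1\}$. Since $v$ is linear and $|v(x)|\leq\|x\|$,
\[
\sum_{l\leq L}v(\eta_J^{B_l})^2=\Ex_s\,v\Big(\sum_{l\leq L}s_l\eta_J^{B_l}\Big)^2\leq\Ex_s\Big\|\sum_{l\leq L}s_l\eta_J^{B_l}\Big\|^2.
\]
For fixed signs, the last sum is distributed as $\xi^{B_1\cup\dots\cup B_L}$. By \eqref{eq:jensen}, the expectation of the left-hand side is at most $\Ex\|\xi\|^2$. Now $v$ is determined by the sample and $\tau(I)$. Given these, $\tau(J)$ is uniformly distributed on the remaining $L-1$ values. Hence
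\[
\Ex\,v(F_J)^2\leq\frac{\lambda^2\,\Ex\|\xi\|^2}{L-1}.
\]
Sum over $J\neq I$ using the triangle inequality in $L^2$, apply Markov's inequality, and average over $I$. This gives
\begin{equation}
\label{eq:emp}
\Ex D_n(F)\leq q(\lambda')+\delta+\omega(\delta)+\binom nj^2\frac{\lambda^2\,\Ex\|\xi\|^2}{\delta^2(L-1)}.
\end{equation}
Since $\Delta_n\geq D(F)-D_n(F)$, inequality \eqref{eq:gap} follows from \eqref{eq:pop} and \eqref{eq:emp} by letting $L\to\infty$, then $\delta\downarrow0$, and then $N\to\infty$.

\smallskip
\emph{Step 4: conclusion.}
Start with $\lambda_0$ from Step~1 and put $\lambda_{k+1}=\lambda_k'$. Then $\lambda_k^2\geq2k\lambda_0/\sqrt j\to\infty$, so that $q(\lambda_k)\to0$, while $q(\lambda_0)>0$. Hence $b=q(\lambda_k)-q(\lambda_{k+1})>0$ for some $k$. By \eqref{eq:gap} and Lemma~\ref{lem:limit}, $\lim\Delta_n\geq b$ a.s., and (a) fails.

It remains to find $\mathcal C$. For compact $S\subset T$ and $\min B>N$, Jensen's inequality and martingale convergence in $C(S,\R^d)$ give
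\[
\Ex\sup_S|\xi^B|\leq\Ex\sup_S|\xi-\xi^{[N]}|\to0\quad\text{as }N\to\infty.
\]
Fix a metric on $\EE$ and take $\lambda=\lambda_k$. For each $n$, we can thus choose $N,\delta,L$ in Step~3 so that $\Ex(D(F)-D_n(F))\geq b-1/n$ and $F$ is within distance $1/n$ of zero with probability greater than $1-1/n$. By tightness, there is a compact set $\mathcal C_n$ within distance $1/n$ of zero with $\Prob\{F\in\mathcal C_n\}\geq1-1/n$. The set $\mathcal C=\{0\}\cup\bigcup_n\mathcal C_n$ is compact, and $\Ex\sup_{\mathcal C}|D_n-D|\geq b-2/n$. Apply Lemma~\ref{lem:limit}.
\end{proof}

Theorems~\ref{thm:zero} and~\ref{thm:gauss} combine as follows.

\begin{corollary}
For a Gaussian distribution and any $d\geq1$, $m\geq1$ and $j\geq2$, the $m$-band depth fails to be uniformly consistent if and only if $K$ is a GB-set, $K$ is not a GC-set, and $j>\kappa$.
\end{corollary}

\section{Examples}
\label{sec:examples}

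Below, $C$ denotes constants that do not depend on $u$, $x$ or the time points.

\subsubsection*{Smooth random functions}

Let $T\subset\R^p$ be a compact convex set with non-empty interior. Let $e_1,\dots,e_N$, where $N=d\binom{m-1+p}{p}$, be a basis of the space of polynomial maps $T\to\R^d$ of degree at most $m-1$. Denote by $\rho_0$ the function \eqref{eq:rho} built from this basis.

\begin{proposition}
\label{prop:smooth}
Assume that $\xi\in C^{m-1}(T,\R^d)$ a.s.
\begin{enumerate}
\item If (R1) holds with the functions $e_1,\dots,e_N$, then $P$ is $m$-regular.
\item If $P$ is centred Gaussian with full support in $C^{m-1}(T,\R^d)$, then $K$ is a GC-set and $dm\leq\kappa\leq N$. In particular, $\kappa=dm$ if $p=1$.
\end{enumerate}
In both cases the $m$-band depth is uniformly consistent for all $j\geq2$.
\end{proposition}
\begin{proof}
For $x\in C^{m-1}$ and $t_1,\dots,t_m\in T$, the Kergin interpolant \cite{ker80,mic80}
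\[
t\mapsto\sum_{r=0}^{m-1}\int_{S_r}x^{(r)}\Big(t_1+\sum_{l=1}^rs_l(t_{l+1}-t_1)\Big)(t-t_1,\dots,t-t_r)\,ds
\]
is a polynomial of degree at most $m-1$ that agrees with $x$ at $t_1,\dots,t_m$. Here $S_r=\{s\in[0,1]^r:\sum s_l\leq1\}$, and $x^{(r)}$ is the $r$th derivative viewed as an $r$-linear map. The coefficients of this polynomial are bounded by $C\|x\|_{C^{m-1}}$, and so
\begin{equation}
\label{eq:kergin}
|u(x)|\leq C\rho_0(u)\|x\|_{C^{m-1}},\qquad u\in\UU.
\end{equation}
Since $C^{m-1}$ is separable, (R2) follows, which proves the first statement.

In the Gaussian case, $\Ex\|\xi\|^2_{C^{m-1}}<\infty$ and $\Ex\|\xi-\xi^{[k]}\|_{C^{m-1}}\to0$ as $k\to\infty$. By \eqref{eq:kergin}, $\sigma\leq C\rho_0$. As $P$ has full support, the linear span of the $h_k$ is dense in $C^{m-1}$. If $\tilde e_l$ from this span are close enough to $e_l$, then \eqref{eq:kergin} gives
\[
\Big(\sum_{l\leq N}u(\tilde e_l)^2\Big)^{1/2}\geq\rho_0(u)/2,\qquad u\in\UU.
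\]
Here $u(\tilde e_l)=\Ex Y_lu(\xi)$ for some $Y_l\in H$. It follows that $\kappa\leq N$ and $\rho_0\leq C\sigma$. Hence $\|\cdot\|_\sigma\leq C\|\cdot\|_{C^{m-1}}$, and $K$ is a GC-set by (G3). Finally, the values of $\xi$ at $m$ distinct points span a $dm$-dimensional subspace of $H$. Its unit sphere lies in $\overline K$ and contains a vector orthogonal to any $dm-1$ given ones, so that $\kappa\geq dm$.
\end{proof}

The first statement requires neither Gaussianity nor moments. For $m=1$, it covers the sum of an arbitrary continuous process and an independent absolutely continuous random vector.

\begin{example}[Images]
In \cite{cm17} the bound $j\geq dm+1$ is imposed in order to avoid zero depth. For the Gaussian distributions of Proposition~\ref{prop:smooth} this is the exact condition if $p=1$, but it is not sufficient in general. Let $d=1$ and $m=2$, so that $\kappa\leq p+1$. Take $Y_1,\dots,Y_\kappa$ from the definition of the index, and let $y(t)=(\Ex Y_l\xi(t))_{l\leq\kappa}$. For $s\neq t$, each non-trivial combination of $\xi(s)$ and $\xi(t)$ is a non-zero multiple of an element of $\overline K$, so that $y(s)$ and $y(t)$ are linearly independent. Thus $y$ induces a continuous injection of $T$ into the projective space of dimension $\kappa-1$. By invariance of domain, $\kappa=p+1$. For instance, on a square the $2$-band depth with $j=3$ vanishes identically.
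\end{example}

\subsubsection*{Stationary processes}

\begin{proposition}
Let $\xi$ be the restriction to $[0,1]$ of a real centred stationary Gaussian process with continuous paths. Assume that the support of its spectral measure $\nu$ has a finite accumulation point. Then the $m$-band depth is uniformly consistent for all $m\geq1$ and $j\geq2$. It is not identically zero if and only if $j\geq m+1$ and $\xi\in C^{m-1}$ a.s.
\end{proposition}
\begin{proof}
Suppose that $\xi\in C^{m-1}$ a.s. Let $\ell$ be a continuous linear functional on $C^{m-1}$ with
\[
0=\Ex\,\ell(\xi)^2=\int|\ell(e^{iy\,\cdot})|^2\,\nu(dy).
\]
The entire function $y\mapsto\ell(e^{iy\,\cdot})$ vanishes on the support of $\nu$, and so everywhere. Then $\ell$ annihilates all polynomials, whence $\ell=0$. Thus $P$ has full support, and Proposition~\ref{prop:smooth} shows that $K$ is a GC-set with $\kappa=m$.

In view of Theorem~\ref{thm:zero}, it remains to show that $\xi\in C^{m-1}$ a.s.\ if $K$ is a GB-set and $m\geq2$. In $L^2(\nu)$, the standardised difference of order $m-1$ with step $s$ is represented by the unit vector $(e^{isy}-1)^{m-1}/c_s$, where $c_s$ is the norm of the numerator. If $\int y^{2m-2}\nu(dy)=\infty$, then $c_s/s^{m-1}\to\infty$ as $s\downarrow0$ by Fatou's lemma. These unit vectors then tend to zero pointwise, contrary to the compactness of $\overline K$. So the mean square derivative $\xi^{(m-1)}$ exists. Its standardised values lie in $\overline K$, and therefore its separable version is a.s.\ bounded on $[0,1]$. By Belyaev's alternative \cite{bel61}, a separable mean square continuous stationary Gaussian process is either a.s.\ continuous or a.s.\ unbounded on each interval. Hence $\xi\in C^{m-1}$ a.s.
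\end{proof}

\subsubsection*{A family with all three types of behaviour}

Let $T=[0,1]$, $d=1$ and $\gamma\geq0$. Put $\varphi(t)=\sqrt t\,(\log\log(16/t))^\gamma$ and $\varphi(0)=0$. Take a standard Brownian motion $W$ and standard normal variables $Z_0,\dots,Z_{m-1}$, all independent. Define $\xi$ by
\[
\xi^{(m-1)}(t)=W(t)+Z_{m-1}\varphi(t),\qquad\xi^{(r)}(0)=Z_r\quad\text{for }0\leq r\leq m-2.
\]
The values of $\xi$ at any distinct positive times have a joint density.

\begin{proposition}
Let $j\geq m+1$. The $m$-band depth is
\begin{enumerate}
\item identically zero and uniformly consistent if $\gamma<1/2$;
\item not identically zero and not uniformly consistent if $\gamma=1/2$;
\item not identically zero and uniformly consistent if $\gamma>1/2$.
\end{enumerate}
\end{proposition}
\begin{proof}
The variables
\[
X_t=\frac{W(t)+Z_{m-1}\varphi(t)}{(t+\varphi(t)^2)^{1/2}},\qquad t\in\mathbb Q\cap(0,1],
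\]
belong to $\overline K$, being limits of standardised divided differences. If $\gamma<1/2$, they are a.s.\ unbounded by the law of the iterated logarithm, and Theorem~\ref{thm:zero} yields the first statement. If $\gamma=1/2$, then $X_t\to Z_{m-1}$ in $L^2$ as $t\downarrow0$, whereas the upper and lower limits of $X_t$ are a.s.\ $Z_{m-1}\pm\sqrt2$. So in this case $K$ is not a GC-set.

Let $\gamma\geq1/2$. Write $\xi=\zeta+\sum_{r=0}^{m-1}Z_rf_r$, where $\zeta$ is the $(m-1)$-fold integral of $W$, $f_{m-1}$ is that of $\varphi$, and $f_r(t)=t^r/r!$ for $r\leq m-2$. Then (R1) holds with $f_0,\dots,f_{m-1}$. Let $\rho$ be the corresponding function \eqref{eq:rho}, and for $x\in C^{m-1}$ put
\[
\|x\|_*=\sum_{r\leq m-2}|x^{(r)}(0)|+\sup_{t>0}|x^{(m-1)}(t)|/\varphi(t).
\]
Assume that $\|x\|_*<\infty$, and let $t_1,\dots,t_m$ be distinct. By the Hermite--Genocchi formula, the divided difference $x[t_1,\dots,t_m]$ is the integral of $x^{(m-1)}$ with respect to a positive measure. Hence it equals $c\,f_{m-1}[t_1,\dots,t_m]$ for some $c$ with $|c|\leq\|x\|_*$. By Newton's formula, the polynomial interpolating $x-cf_{m-1}$ at these points has degree at most $m-2$ and coefficients bounded by $C\|x\|_*$. Thus $x$ agrees at $t_1,\dots,t_m$ with a combination of $f_0,\dots,f_{m-1}$ whose coefficients are bounded by $C\|x\|_*$, and so
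\[
|u(x)|\leq C\rho(u)\|x\|_*,\qquad u\in\UU.
\]
By the law of the iterated logarithm and Fernique's theorem, $\Ex\|\xi\|_*^2<\infty$. Since $u(f_r)=\Ex Z_ru(\xi)$, we obtain $\rho\leq\sigma\leq C\rho$. Therefore $K$ is a GB-set, and the projections of $Z_0,\dots,Z_{m-1}$ on $H$ show that $\kappa\leq m$. By Theorem~\ref{thm:zero}, $D(0)>0$. The second statement now follows from Theorem~\ref{thm:gauss}.

If $\gamma>1/2$, then $\xi^{(m-1)}/\varphi$ a.s.\ extends continuously to $[0,1]$. So $\xi$ takes values in a space that is separable for $\|\cdot\|_*$. Thus (R2) holds, and Theorem~\ref{thm:regular} applies.
\end{proof}

By the case $\gamma=1/2$, considered on $T=(0,1]$, absolute continuity of all finite-dimensional distributions is not enough to extend \cite[Th.~2]{cm17} to infinite domains. This is so for each $m$, even for Gaussian distributions and compact families of functions.

\end{document}
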